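# Cost and Time Budgets in Semi-Markov Decision Processes: In the Worst Case Randomization Helps Only with Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that from every state of a semi-Markov decision process some policy reaches a closed target set with expected cost at most $C$ and expected time at most $\Gamma$. We ask how much the two budgets must grow if a single stationary policy has to serve all states. The spaces are Borel and the transition law is weakly continuous. Cost and time are nonnegative and lower semi-continuous, and their sum is inf-compact and bounded away from zero.

Minimizing a weighted sum gives a deterministic stationary policy that meets $(\alpha C,\beta\Gamma)$ whenever $1/\alpha+1/\beta\le1$. We prove that randomized stationary policies guarantee no other pair $(\alpha,\beta)$, even on finite models with deterministic kernels. This follows from a description of all compact guarantees for any number of budgets. For two budgets and $M$ memory states, the worst-case growth factor is $1+\Theta(M^{-2})$ with randomization and at least $1+1/M$ without it.

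## 1 Introduction

Every action of a semi-Markov decision process (SMDP) consumes two resources, money and time. Klabjan and Adelman (2004) use a bound on each to obtain average cost optimal policies for Dirac transition laws. Their Assumption A9 asks, for every measurable set $S$, for one stationary policy that leads all states to $S$ with cost at most $C$ and time at most $\Gamma$. They observe that any two states are then joined by a path within these budgets.

The converse direction raises a quantitative question. Paths from different states may meet after one has spent its money and the other its time, and a stationary policy must continue both in the same way. How much does this lose? Is the loss smaller for randomized stationary policies, which are the ones that linear programming produces?

A small example suggests that it is. Let a state $y$ have two actions leading to the target, with (cost, time) equal to $(1,0)$ and $(0,1)$. Let two further states lead to $y$, again with $(1,0)$ and $(0,1)$. Every state has a path within the budget $(1,1)$. Each deterministic stationary policy doubles some budget, whereas a fair coin at $y$ exceeds the budgets only by the factor $3/2$ in expectation. Moreover, in a finite model with a single initial state, randomized stationary policies lose nothing, see Altman (1999).

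The failure of Bellman's principle under constraints is well known, see Haviv (1996). Van Mieghem, De Neve and Kuipers (2001) discuss its counterpart in hop-by-hop routing. Gan and Mandal (2026) constrain the onward cost at every state, and show that stationary policies can then be suboptimal and hard to optimize. The restricted shortest path algorithms of Ashvinkumar, Bernstein and Karczmarz (2024) and Ashvinkumar (2026) address a different task, in which the paths need not fit into one policy. To our knowledge, the worst-case loss of randomized stationary policies has not been determined.

We show that the gain in the example does not survive in larger models. Under Assumptions H1–H3 below, every compact guarantee that randomized stationary policies give on all models is also given by minimizing a fixed weighted sum of the criteria (Theorem 3). This remains true if the policies may count decision epochs. The main step is topological: the area formula and the Poincaré–Miranda theorem show that, in a sufficiently rich model, any rule for mixing two continuations behaves like a ranking of them. The counterexamples are finite, but they come from a compactness argument and we have no bound on their size.

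Randomization does help once it is combined with memory. For two budgets, $M$ memory states reduce the worst-case factor to $1+\Theta(M^{-2})$, regardless of the size of the model (Theorem 4). The controller stores a price and forgets its last digits by unbiased rounding.

Two ideas are borrowed. The weighted sum bound, which is the easy direction of Theorem 3, goes back to Jaffe (1984) for paths. Refining a dyadic set of directions only where a convex curve requires it is the method of Hershberger and Suri (2008) for summarizing convex hulls. Here it must be made consistent across all states of a controlled process.

Section 2 sets up the model. Section 3 treats policies without memory, and Section 4 treats controllers with finite memory.

## 2 Semi-Markov Control Model

The state space $X$ and the action space $A$ are Borel spaces. The admissible pairs form a Borel set $K\subseteq X\times A$ with nonempty sections $A(x)$, and $Q(\cdot|x,a)$ is the transition law. We are given $d$ criteria $\mathbf c=(c_1,\dots,c_d):K\to\mathbb R^d_+$. In the basic case $d=2$ and $\mathbf c=(c,\tau)$ consists of the expected cost and the mean holding time.

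**Assumption H1.** *Each $c_i$ is lower semi-continuous.*

**Assumption H2.** *The function $w=c_1+\dots+c_d$ satisfies $w\ge1$, and $\{(x,a)\in K:w(x,a)\le r\}$ is compact for every $r$.*

**Assumption H3.** *The transition law is weakly continuous.*

For $\mathbf c=(c,\tau)$ these follow from Assumptions A1–A8 of Klabjan and Adelman (2004). In particular, holding times may vanish.

Inequalities and quotients of vectors are taken coordinatewise, and $\mathbf 1=(1,\dots,1)$. A general policy may randomize and use the whole history. A *randomized Markov policy* draws the action from a law that depends only on the current state and the number of the decision epoch. It is *stationary* if the law depends only on the state.

**Definition 1.** A *target* is a nonempty closed set $S\subseteq X$. With $N=\inf\{n\ge0:x_n\in S\}$, let
$$V^\pi(x)=E^\pi_x\sum_{n<N}\mathbf c(x_n,a_n).$$
A budget $b>0$ is *feasible* if for every $x\in X$ there is a policy $\pi$, which may depend on $x$, with $V^\pi(x)\le b$.

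Since $w\ge1$, a policy with finite $V^\pi(x)$ reaches $S$ almost surely.

**Definition 2.** A model is a *Dirac model* if every $Q(\cdot|x,a)$ is a point mass. Its states *communicate within $b$* if for all $x,y\in X$ some finite sequence of actions leads from $x$ to $y$ with total $\mathbf c$ at most $b$.

## 3 Policies without Memory

### 3.1 Linear Prices

The following is a standard fact about nonnegative total costs.

**Lemma 1.** *Assume H1–H3 and that some budget is feasible for the target $S$. For every vector $\lambda>0$ there is a stationary deterministic policy $f$ such that $\lambda\cdot V^f(x)\le\lambda\cdot V^\pi(x)$ for all $x$ and $\pi$.*

*Proof.* Let $v_0=0$. Let $v_{n+1}=0$ on $S$ and
$$v_{n+1}(x)=\min_{a\in A(x)}\Big\{\lambda\cdot\mathbf c(x,a)+\int v_n\,dQ(\cdot|x,a)\Big\},\qquad x\notin S .$$
If $v_n\ge0$ is lower semi-continuous, the function in braces has compact sublevel sets in $K$. Since $S$ is closed, $v_{n+1}$ is then lower semi-continuous too.

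The $v_n$ are finite horizon values, so they increase to a function $v$ with $v\le\lambda\cdot V^\pi$ for every $\pi$. In particular $v$ is finite. By compactness of the sublevel sets, the limit commutes with the minimum, so $v$ is a fixed point of the recursion. Let $f$ be a measurable minimizer, which exists by Rieder (1978). Iterating the fixed point equation along $f$ and using $v\ge0$ gives $\lambda\cdot V^f\le v$. □

### 3.2 Results

We use two classical theorems. The first combines Rademacher's theorem and the area formula, see Evans and Gariepy (1992, Chapter 3). For the second see Kulpa (1997).

**Theorem 1.** *A Lipschitz map $\Phi:[0,1]^2\to\mathbb R^2$ is differentiable almost everywhere, and its image has Lebesgue measure at most $\int|\det D\Phi|$.*

**Theorem 2 (Poincaré–Miranda).** *Let $G,H$ be continuous on $[0,1]^2$. If $G(s,0)<u<G(s,1)$ and $H(0,t)<v<H(1,t)$ for all $s,t$, then $(G,H)=(u,v)$ at some point.*

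Call $B\subseteq\mathbb R^d_+$ *decreasing* if $T\in B$ and $0\le T'\le T$ imply $T'\in B$. Our main result follows.

**Theorem 3.** *For a compact decreasing set $B\subseteq\mathbb R^d_+$ the following are equivalent.*

*(a) For every model satisfying H1–H3, every target and every feasible budget $b$, some stationary deterministic policy $f$ has $V^f(x)/b\in B$ for all $x$.*

*(b) For every finite Dirac model with $\mathbf c\ge\mathbf 1$ whose states communicate within a budget $b$, and every target consisting of one state, some randomized Markov policy $\pi$ has $V^\pi(x)/b\in B$ for all $x$.*

*(c) There is a probability vector $\lambda$ such that $\{T\ge0:\lambda\cdot T\le1\}\subseteq B$.*

The substance is that (b) implies (c), for which we need three lemmas.

#### 3.2.1 A Lemma on Monotone Functions

**Lemma 2.** *Let $g,h:\mathbb R^d\to\mathbb R$ be Lipschitz and nondecreasing. Suppose that for all $U,U'$ there is a point $U''$ on the segment $[U,U']$ with*
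$$g(U'')\le g(U),\qquad h(U'')\le h(U').\tag{1}$$
*Then there are no $T,T'$ with $g(T)<g(T')$ and $h(T)>h(T')$.*

*Proof.* Suppose that $T,T'$ exist, and let $W$ be their coordinatewise minimum. On $[0,1]^2$ put
$$\varphi(s,t)=W+s(T-W)+t(T'-W),\qquad G=g\circ\varphi,\qquad H=h\circ\varphi .$$
The functions $G,H$ are Lipschitz and nondecreasing. Since $\varphi$ is affine, they inherit the segment property (1).

Let $p$ be an interior point at which both are differentiable, and suppose that their gradients there are linearly independent. Choose $e\in\mathbb R^2$ with $\nabla G(p)\cdot e=1$ and $\nabla H(p)\cdot e=-1$. For small $\epsilon>0$, property (1) gives $\sigma\in[-\epsilon,\epsilon]$ with
$$G(p+\sigma e)\le G(p-\epsilon e),\qquad H(p+\sigma e)\le H(p+\epsilon e).$$
Hence $\sigma\le-\epsilon+o(\epsilon)$ and $-\sigma\le-\epsilon+o(\epsilon)$, which is impossible as $\epsilon\to0$. So the Jacobian of $(G,H)$ vanishes almost everywhere. By Theorem 1, the image of $(G,H)$ is a null set.

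On the other hand, monotonicity gives, for all $s,t$,
$$G(s,0)\le g(T),\quad G(s,1)\ge g(T'),\quad H(0,t)\le h(T'),\quad H(1,t)\ge h(T).$$
By Theorem 2, the image contains the nonempty open rectangle $(g(T),g(T'))\times(h(T'),h(T))$. This is a contradiction. □

#### 3.2.2 A Universal Dirac Model

We build a countable acyclic Dirac model $\mathcal U$ with target $\{z\}$. Assumption H2 is ignored for now and restored in Section 3.2.3. A *route* from $x$ is a sequence of actions leading from $x$ to $z$, and its *load* is its total $\mathbf c$.

Start with the single state $z$, and close under two operations.

- Given a state $x$ and a rational vector $p\ge0$, create a state $\langle p,x\rangle$ whose only action leads to $x$ with $\mathbf c=p$. This is allowed only if the new state has a route of load $<\mathbf 1$.
- Given states $x,y$, create a *junction* $\langle x,y\rangle$ with two actions. They lead to $x$ and to $y$, both with $\mathbf c=0$.

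Every state has finitely many descendants and a route of load $<\mathbf 1$. A stationary randomized policy on $\mathcal U$ is a choice of a probability at every junction.

Fix such a policy and write $V$ for its vector of expected totals. Define $R\subseteq\mathbb R^d\times[0,1)^d$ as follows: $(T,F)\in R$ if for every $\eta>0$ some state $x$ has both $V(x)\ge T-\eta\mathbf 1$ and a route of load at most $F+\eta\mathbf 1$. In words, the policy spends $T$ at a state where $F$ would have sufficed. The relation has three properties.

**(R1)** $R$ is relatively closed and contains $(0,0)$. If $(T,F)\in R$, $T'\le T$ and $F\le F'<\mathbf 1$, then $(T',F')\in R$.

**(R2)** If $(T,F)\in R$, $p\ge0$ and $F+p<\mathbf 1$, then $(T+p,F+p)\in R$.

**(R3)** If $(T,F),(T',F')\in R$, then some $T''\in[T,T']$ has both $(T'',F)\in R$ and $(T'',F')\in R$.

Property (R1) is immediate. For (R2), take a witness $x$ for $(T,F)$ with small $\eta$ and use $\langle p',x\rangle$, where $p'$ is rational and $p\le p'\le p+\eta\mathbf 1$.

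For (R3), take witnesses $x_n,y_n$ for the two pairs with $\eta=1/n$. The junction $\langle x_n,y_n\rangle$ has the route loads of both states. Its value is $q_nV(x_n)+(1-q_n)V(y_n)$ for some $q_n\in[0,1]$. If $q$ is a limit point of $(q_n)$, then $T''=qT+(1-q)T'$ is as required.

For a deterministic policy, $T''$ would be an endpoint of the segment. The next lemma says that an endpoint can be taken for every randomized policy as well.

**Lemma 3.** *The sets $R_F=\{T:(T,F)\in R\}$, for $F\in[0,1)^d$, are totally ordered by inclusion.*

*Proof.* Fix $F,F'$, and choose $\eta>0$ with $F+\eta\mathbf 1<\mathbf 1$ and $F'+\eta\mathbf 1<\mathbf 1$. Let
$$g(U)=\min\big(\{s\in[0,\eta]:(U,F+s\mathbf 1)\in R\}\cup\{\eta\}\big),$$
and define $h$ in the same way from $F'$. By (R1) the minima exist and $g,h$ are nondecreasing.

For $t\ge0$ we have $g(U+t\mathbf 1)\le g(U)+t$. This is trivial if the right side is at least $\eta$, and otherwise it follows from (R2). Together with monotonicity, it shows that $g$ is Lipschitz in the maximum norm. The same holds for $h$.

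Next we check (1). If $g(U)=\eta$, take $U''=U'$. If $h(U')=\eta$, take $U''=U$. Otherwise apply (R3) to the pairs $(U,F+g(U)\mathbf 1)$ and $(U',F'+h(U')\mathbf 1)$.

Now suppose that $T\in R_F\setminus R_{F'}$ and $T'\in R_{F'}\setminus R_F$. Then $g(T)=0<g(T')$ and $h(T)>0=h(T')$, contradicting Lemma 2. □

**Lemma 4.** *Let $U^1,\dots,U^n\ge0$ have mean $\bar U<\mathbf 1$. Then $(U^j,\bar U)\in R$ for some $j$.*

*Proof.* We choose distinct indices $j_1,\dots,j_n$ one at a time. Put $F_t=(U^{j_1}+\dots+U^{j_t})/n$. We maintain the property
$$\big(\tfrac tnU^i,F_t\big)\in R\qquad\text{for every } i\notin\{j_s:s<t\}.\tag{2}$$
It holds for $t=0$ by (R1).

Suppose it holds for some $t<n$, and let $I$ be the set of indices different from $j_1,\dots,j_t$. For $i\in I$ we have $F_t+U^i/n\le\bar U<\mathbf 1$, so (R2) gives
$$\tfrac{t+1}nU^i\in R_{F_t+U^i/n}.$$
By Lemma 3, one of the sets on the right contains all the others. Let $j_{t+1}\in I$ be its index. Then (2) holds for $t+1$.

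Finally, take $t=n$ and $i=j_n$ in (2). □

#### 3.2.3 Finite Models

*Proof of Theorem 3.* Assume (c). Since $B$ is bounded, $\lambda>0$. Lemma 1 with the price vector $\lambda/b$ gives a policy $f$ with $\lambda\cdot(V^f(x)/b)\le\lambda\cdot\mathbf 1=1$ for all $x$. This proves (a). Clearly (a) implies (b).

Now suppose that (c) fails. We construct a counterexample to (b) in four steps.

*Step 1: every stationary policy fails on $\mathcal U$.* For each probability vector $\lambda$ there is $U\ge0$ outside $B$ with $\lambda\cdot U\le1$. Since $B$ is closed, we may shrink $U$ slightly and get $\lambda\cdot U<1$. By compactness of the simplex, finitely many such vectors $U$ serve all $\lambda$. By the minimax theorem, a convex combination of them is $<\mathbf 1$, and its weights may be taken rational. After repeating vectors we obtain $U^1,\dots,U^n\notin B$ with mean $<\mathbf 1$.

Suppose that a stationary randomized policy on $\mathcal U$ has $V(x)\in B$ for all $x$. Lemma 4 gives an index $j$ such that for every $\eta>0$ some state has $V(x)\ge U^j-\eta\mathbf 1$. Since $B$ is compact and decreasing, $U^j\in B$, a contradiction.

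*Step 2: passing to a finite model.* The stationary randomized policies on $\mathcal U$ form a compact product of intervals. For each $x$, the set $\{\pi:V^\pi(x)\in B\}$ is closed, because $V^\pi(x)$ is a polynomial in finitely many coordinates. By Step 1 these sets have empty intersection, and hence so do finitely many of them. Thus there is a finite set $Y$ of states, closed under descendants, such that every stationary randomized policy has $V(x)\notin B$ for some $x\in Y$.

*Step 3: making the epoch count useless.* Let the level $\ell(x)$ be the largest number of actions in a route from $x$, and let $L=\max_Y\ell$. Insert states with a single action and $\mathbf c=0$, so that every action lowers the level by exactly one. Above each $x\in Y$ attach a chain of such states that starts at a state $\hat x$ of level $L$. Every state still has a route of load $<\mathbf 1$.

A process started at level $L$ can visit a state $y$ only at epoch $L-\ell(y)$. From these starting states, a Markov policy $\pi$ therefore acts as the single stationary policy $\phi(\cdot|y)=\pi_{L-\ell(y)}(\cdot|y)$. Hence $V^\pi(\hat x)=V^\phi(x)\notin B$ for some $x\in Y$.

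*Step 4: restoring the assumptions.* Add $\kappa\mathbf 1$ to $\mathbf c$ on every action. Give $z$ an action with $\mathbf c=\kappa\mathbf 1$ to each state. For small $\kappa>0$ the states communicate within $\mathbf 1$, since the model is finite and every state had a route of load $<\mathbf 1$. The values $V^\pi$ have only increased, so every Markov policy still has a value outside $B$.

Finally, divide $\mathbf c$ by $\kappa$ and let $b=\mathbf 1/\kappa$. The resulting model violates (b). □

For cost and time, Theorem 3 answers the question raised in the introduction.

**Corollary 1.** *Let $\mathbf c=(c,\tau)$ and $\alpha,\beta>0$.*

*(a) Let $1/\alpha+1/\beta\le1$. Consider a Dirac model satisfying H1–H3 whose states communicate within $(C,\Gamma)>0$. For every nonempty measurable $S$, one stationary deterministic policy leads every state to $S$ with cost at most $\alpha C$ and time at most $\beta\Gamma$. That is, Assumption A9 holds for nonempty sets with these constants.*

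*(b) Let $1/\alpha+1/\beta>1$. There is a finite Dirac model with $c,\tau\ge1$, whose states communicate within some $(C,\Gamma)$, and a state $z$ with the following property. Every randomized Markov policy needs, from some state, expected cost above $\alpha C$ or expected time above $\beta\Gamma$ to reach $z$.*

*Proof.* The box $[0,\alpha]\times[0,\beta]$ contains $\{T\ge0:\lambda\cdot T\le1\}$ exactly when $\lambda_1\ge1/\alpha$ and $\lambda_2\ge1/\beta$. Both statements now follow from Theorem 3. In (a), use a single state of $S$ as the target and stop at the first visit to $S$. □

## 4 Controllers with Finite Memory

Throughout this section $\mathbf c=(c,\tau)$.

**Definition 3.** An *$M$-controller* has a memory with values in $\{1,\dots,M\}$ and consists of three stochastic kernels. The first draws the initial memory given $x_0$. The second draws $a_n$ given $x_n$ and the memory. The third draws the next memory given the current memory and $(x_n,a_n,x_{n+1})$. The kernels do not depend on $n$. The controller is *deterministic* if all three consist of point masses.

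Let $\rho(M)$ be the infimum of the numbers $\alpha$ with the following property. For every model satisfying H1–H3, every target and every feasible budget $(C,\Gamma)$, some $M$-controller has $V(x)\le\alpha\,(C,\Gamma)$ for all $x$. Define $\rho_{\det}(M)$ in the same way with deterministic controllers. Theorem 3 gives $\rho(1)=\rho_{\det}(1)=2$.

**Theorem 4.** *There is an absolute constant $\kappa_0$ such that for every $M$*
$$1+\frac1{12M^2}\le\rho(M)\le1+\frac{\kappa_0}{M^2},\qquad\rho_{\det}(M)\ge1+\frac1M .$$

We first construct the controller for the upper bound. Measure cost in units of $C$ and time in units of $\Gamma$, and let $\|\cdot\|$ be the $\ell_1$ norm. Let $n=2^k$ with $k\ge8$, and let $\epsilon=n^{-2}$. The *prices* are the multiples $\theta$ of $\epsilon$ in $[0,1]$. Put
$$W_\theta(T)=(1-\theta+19\epsilon)\,T^1+(\theta+19\epsilon)\,T^2,\qquad T=(T^1,T^2)\in\mathbb R^2 .$$
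Note that $|W_\theta(T)-W_{\theta'}(T)|\le|\theta-\theta'|\,\|T\|$.

Let $f_\theta$ be the policy of Lemma 1 for $W_\theta$, and let $T_\theta=V^{f_\theta}$. Since the budget is feasible,
$$W_\theta(T_\theta(x))\le1+38\epsilon\le2 .\tag{3}$$
For $\theta<\theta'$, optimality gives $W_\theta(T_{\theta'}-T_\theta)\ge0\ge W_{\theta'}(T_{\theta'}-T_\theta)$. The weights are positive and their ratio is strictly monotone in $\theta$. Hence $T^1_\theta(x)$ is nondecreasing and $T^2_\theta(x)$ is nonincreasing in $\theta$. In particular,
$$\psi_\theta(x)=\ln\frac{1+T^1_\theta(x)}{1+T^2_\theta(x)}$$
is nondecreasing in $\theta$.

For $1\le r\le k$ let
$$\Delta_r=2^{-r}/n,\qquad\delta_r=2^{r/2}/n .$$
Multiples of $1/n$ have *rank* $0$, and odd multiples of $\Delta_r$ have rank $r$. A price $\theta$ of rank $r\ge1$ has two neighbors $\theta^\pm=\theta\pm\Delta_r$, both of lower rank. It is *dropped* at $x$ if
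$$\psi_{\theta^+}(x)-\psi_{\theta^-}(x)\le\delta_r ,$$
and it is *kept* at $x$ otherwise. Prices of rank $0$ are kept everywhere.

The controller carries a price $\theta$. On arrival at a state, including the initial one, it replaces $\theta$ by $\theta^-$ or $\theta^+$ according to a fair coin for as long as the current price is dropped there. It then uses $f_\theta$ for the resulting price. Its memory is the position of $\theta$ in the list of prices kept at the current state. These lists depend measurably on the state.

**Lemma 5.** *At most $53n$ prices are kept at any state.*

*Proof.* Fix $r\ge1$ and let $u=4^{-r}$. The intervals $[\theta^-,\theta^+]$ of the prices of rank $r$ tile $[0,1]$. At most $n2^{-r}+2$ of them are not contained in $[u,1-u]$.

For prices in $[u,1-u]$, (3) gives $T_\theta\le(2/u)\mathbf 1$, and so $|\psi_\theta|\le\ln(1+2\cdot4^r)\le3r$. Since $\psi$ is monotone, at most $6r/\delta_r$ of the remaining intervals belong to kept prices. The total number of kept prices is therefore at most
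$$n+1+\sum_{r=1}^k\big(n2^{-r}+2+6nr2^{-r/2}\big)\le n+1+n+2k+50n\le53n .\qquad\square$$

Let $V_\theta(x)$ be the vector of expected totals when the controller arrives at $x$ with price $\theta$, before any rounding at $x$. Put $D_\theta=V_\theta-T_\theta$ and $Z_\theta=2+\|T_\theta\|$.

**Lemma 6.** *For every price and every state, $\|D_\theta\|\le Z_\theta/4$ and $W_\theta(D_\theta)\le13\epsilon Z_\theta$.*

*Proof.* Let $\theta$ have rank $r\ge1$, and consider a state at which it is dropped. Then both ratios $(1+T^1_{\theta^+})/(1+T^1_{\theta^-})$ and $(1+T^2_{\theta^-})/(1+T^2_{\theta^+})$ lie between $1$ and $e^{\delta_r}\le1+2\delta_r$. By monotonicity of the coordinates,
$$\|T_{\theta^+}-T_\theta\|+\|T_{\theta^-}-T_\theta\|=\|T_{\theta^+}-T_{\theta^-}\|\le2\delta_rZ_\theta .$$
Optimality of $f_{\theta^\pm}$ gives $W_{\theta^\pm}(T_{\theta^\pm}-T_\theta)\le0$, and hence $W_\theta(T_{\theta^\pm}-T_\theta)\le\Delta_r\|T_{\theta^\pm}-T_\theta\|$. Let $e_\theta=\frac12(T_{\theta^-}+T_{\theta^+})-T_\theta$. At such a state we obtain
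$$\|e_\theta\|\le\delta_rZ_\theta,\qquad W_\theta(e_\theta)\le\Delta_r\delta_rZ_\theta,\qquad\tfrac12(Z_{\theta^-}+Z_{\theta^+})\le(1+\delta_r)Z_\theta .\tag{4}$$

Define $\xi_0=\zeta_0=0$ and
$$\xi_r=\delta_r+(1+\delta_r)\xi_{r-1},\qquad\zeta_r=(1+\delta_r)\zeta_{r-1}+\Delta_r\xi_r .$$
Both sequences are nondecreasing. We show by induction that every price of rank at most $r$ satisfies
$$\|D_\theta\|\le\xi_rZ_\theta,\qquad W_\theta(D_\theta)\le\zeta_rZ_\theta .\tag{5}$$
For rank $0$ we have $D_\theta=0$.

Let $\theta$ have rank $r\ge1$, and let $\nu$ be the first epoch at which $\theta$ is dropped. Before $\nu$ the controller follows $f_\theta$. The strong Markov property and $\mathbf c\ge0$ give
$$E^{f_\theta}_x\big[\mathbb 1_{\nu<N}\,Z_\theta(x_\nu)\big]\le Z_\theta(x),\tag{6}$$
$$D_\theta(x)=E^{f_\theta}_x\Big[\mathbb 1_{\nu<N}\,\big(e_\theta+\tfrac12D_{\theta^-}+\tfrac12D_{\theta^+}\big)(x_\nu)\Big].\tag{7}$$
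By (4) and the induction hypothesis, the integrand in (7) has norm at most $\xi_rZ_\theta(x_\nu)$. In particular, it is integrable. Moreover,
$$W_\theta(D_{\theta^\pm})\le(\zeta_{r-1}+\Delta_r\xi_{r-1})Z_{\theta^\pm}.$$
So $W_\theta$ of the integrand is at most
$$\big[\Delta_r\delta_r+(1+\delta_r)(\zeta_{r-1}+\Delta_r\xi_{r-1})\big]Z_\theta(x_\nu)=\zeta_rZ_\theta(x_\nu).$$
Now (6) gives (5).

It remains to bound the constants. We have $\delta_r\le n^{-1/2}\le1/16$ and $\sum_{s\le r}\delta_s\le3.42\,\delta_r<1/4$. Therefore
$$\xi_r=\prod_{s\le r}(1+\delta_s)-1\le4\delta_r\le\tfrac14,\qquad\zeta_r\le\tfrac54\sum_{s\le r}\Delta_s\xi_s\le5\epsilon\sum_{s\ge1}2^{-s/2}\le13\epsilon .\qquad\square$$

*Proof of Theorem 4.* We begin with the upper bound. The first inequality of Lemma 6 gives $Z_\theta\le\frac43(2+\|V_\theta\|)$. The second one and (3) then give
$$W_\theta(V_\theta)\le1+38\epsilon+18\epsilon\,(2+\|V_\theta\|).$$
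Since $V_\theta\ge0$, this says that
$$(1-\theta)V^1_\theta+\theta V^2_\theta+\epsilon\|V_\theta\|\le1+74\epsilon .$$
Every $t\in[0,1]$ is within $\epsilon$ of a price $\theta$, and for that price $(1-t)V^1_\theta+tV^2_\theta\le1+74\epsilon$.

By the minimax theorem, for each $x$ some convex combination of the vectors $V_\theta(x)$ is at most $(1+74\epsilon)\mathbf 1$. The weights solve a finite linear system with Borel coefficients, so they can be chosen measurably in $x$. We use them to draw the initial price. With Lemma 5 we obtain
$$\rho(53n)\le1+74/n^2\qquad\text{for } n=2^k,\ k\ge8 .$$
Since $\rho$ is nonincreasing and $\rho(1)=2$, the upper bound follows for all $M$.

For the lower bounds, let $t$ range over $\{0,1/M,\dots,1\}$ and let $F(t)\in[0,1]^2$. Consider a Dirac model with a state $y$ whose actions $t$ lead to the target $z$ with $\mathbf c=F(t)$. For each $t$ add a state $x_t$ whose only action leads to $y$ with $\mathbf c=\mathbf 1-F(t)$. Give $z$ a loop with $\mathbf c=\mathbf 1$. The budget $\mathbf 1$ is feasible. For both choices of $F$ below, doubling all data ensures H2 and changes no ratio.

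First take $F(t)=(t,1-t)$. A deterministic $M$-controller uses at most $M$ of the $M+1$ actions at $y$. From some $x_t$ it therefore continues with an action different from $t$, and one coordinate of $V(x_t)$ is at least $1+1/M$.

Now take $F(t)=(t,(1-t)^2)$, and suppose that an $M$-controller has $V\le(1+\eta)\mathbf 1$ at every state. The linear functional $L_t(T)=2(1-t)T^1+T^2$ satisfies
$$L_t(F(u)-F(t))=(u-t)^2,\qquad L_t(\mathbf 1)\le3 .$$
Hence, starting from $x_t$, the random action $u$ taken at $y$ satisfies $E(u-t)^2\le3\eta$. It follows that for some memory state the mean action at $y$ is within $\sqrt{3\eta}$ of $t$. Two of the $M+1$ values of $t$ must share this memory state. Thus $1/M\le2\sqrt{3\eta}$, that is, $\eta\ge1/(12M^2)$. □
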